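# The Price of Bounded Weights in Decomposable Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A decomposable submodular function is a sum of concave functions of nonnegatively weighted counts. Stobbe and Krause showed, by a computer check on four elements, that the weights cannot always be replaced by zeros and ones. In this paper, we determine how much is lost when the weights are bounded. With integer weights at most $W$, where $\ln W=o(n)$, the best factor within which every nonnegative decomposable function on $n$ elements can be approximated is
$$1+(1+o(1))\,\frac{\ln(n/\ln 2W)}{\ln(W\ln n)}.$$
Thus concave cardinality potentials lose a factor of $(1+o(1))\ln n/\ln\ln n$, and the error decreases only about inversely with the number of bits per weight. Monotone functions behave differently: their optimal factor is $1+\Theta(W^{-1/2})$, however large $n$ is. Exact representation requires $(\frac12+o(1))\,n\log_2 n$ bits per weight.

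## 1 Introduction

Higher order potentials have become a standard way to express that a group of variables should behave alike. The most common ones are *concave cardinality potentials*, which depend only on how many variables of the group are selected. They are used in image segmentation [9] and in hypergraph cut problems [15], and there are minimization algorithms tailored to them [10, 16].

Stobbe and Krause [14] introduced the larger class of *decomposable* functions, in which each potential may weight the elements differently. Such weights also appear in feature-based models [4], and in hypergraphs with edge-dependent vertex weights [18]. To show that they add something, Stobbe and Krause verified by computer that one potential, with weights proportional to $(1,2,3,4)$, is not a sum of cardinality potentials. This does not tell us whether the difference is large. For nonnegative combinations of threshold potentials it is small, since Devanur et al. [6] approximate these by coverage functions within a factor $e/(e-1)$. That guarantee is lost once a modular function is subtracted, as it must be in any nontrivial minimization problem. To our knowledge, the only bound available there is the factor $n^2/4$ of [6] for approximation by directed cuts, and no unbounded separation was known.

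In this paper, we find the asymptotically exact tradeoff between the size of the weights and the quality of approximation, for all subexponential weights. Cardinality potentials lose an unbounded factor, and for fixed $\varepsilon$, a factor of $1+\varepsilon$ takes weights of size $n^{1/\varepsilon+o(1)}$. Our upper bound rounds a potential at every scale simultaneously. Our lower bound holds for a single threshold potential plus a modular function, against any number of approximating terms. We then treat monotone functions and exact representation.

## 2 Background on Decomposable Functions

Let $E=\{1,\dots,n\}$ and $\bar A=E\setminus A$. We write $\boldsymbol w[k]$ for an entry of a vector, $\boldsymbol e_A$ for the indicator vector of $A$, and $\boldsymbol w(A)=\boldsymbol w\cdot\boldsymbol e_A$. A function is *decomposable* if it is a finite sum
$$f(A)=c_0+\boldsymbol c(A)+\sum_j\phi_j(\boldsymbol w_j(A)),\tag{1}$$
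where $c_0\in\mathbb R$, $\boldsymbol c\in\mathbb R^n$, $\boldsymbol w_j\ge\boldsymbol0$, and each $\phi_j$ is concave. These functions are submodular, and form a cone $\mathcal D_n$.

The basic examples are the *threshold potentials* $\Psi_{\boldsymbol w,y}(A)=\min(y,\boldsymbol w(A))$. We may interpolate $\phi_j$ linearly between the finitely many values of $\boldsymbol w_j(A)$. This writes the $j$th term as an affine function plus a nonnegative combination of potentials $\Psi_{\boldsymbol w_j,y}$ with $0<y<\boldsymbol w_j(E)$. If $\boldsymbol w_j$ is integral, so are the thresholds.

For a submodular $f$ with $f(\emptyset)=0$, the base polytope is
$$B_f=\{\boldsymbol z:\ \boldsymbol z(A)\le f(A)\text{ for all }A,\ \ \boldsymbol z(E)=f(E)\}.$$
We use two results of Edmonds [7]:
$$B_{f+g}=B_f+B_g,\qquad \min_A f(A)=\max_{\boldsymbol z\in B_f}\sum_k\min(\boldsymbol z[k],0).\tag{2}$$

The size of weights has long been studied for Boolean threshold gates, both for exact realization [11, 8, 1] and for approximation on most inputs [13]. Our setting differs in that the approximation may have arbitrarily many terms, but must have small relative error on every input.

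## 3 The Bounded-Weight Approximation Problem

For an integer $W\ge1$, let $\mathcal D_n(W)$ consist of the functions (1) with all $\boldsymbol w_j\in\{0,\dots,W\}^n$. The number of terms, the concave functions and the affine part are unrestricted. In particular, $\mathcal D_n(1)$ consists of the sums of concave cardinality potentials. By Section 2, each $\mathcal D_n(W)$ is a finitely generated cone, and hence is closed.

The *distortion* of a nonnegative function $f$ in $\mathcal D_n(W)$ is the least $\alpha\ge 1$ for which some $g\in\mathcal D_n(W)$ satisfies
$$f(A)\le g(A)\le\alpha f(A)\quad\text{for all }A\subseteq E.\tag{3}$$
Let $\alpha(n,W)$ be the supremum of the distortion over nonnegative $f\in\mathcal D_n$.

This is the notion of approximation used in [6]. Applied to $f-\min f$, it asks for a surrogate with the same minimizers that preserves every optimality gap within a factor $\alpha$. Applied to $f-\boldsymbol z$ with $\boldsymbol z\in B_f$, it gives the sandwich of base polytopes that governs the number of iterations in [2].

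**Theorem 1** *Let $W=W(n)\ge1$ be integers with $\ln W=o(n)$. Then*
$$\alpha(n,W)=1+(1+o(1))\frac PQ,\qquad\text{where } P=\ln\frac n{\ln 2W},\quad Q=\ln(W\ln n).$$
*The lower bound holds even if $g$ may use arbitrary real weights in $\{0\}\cup[1,W]$.*

Both $P$ and $Q$ tend to infinity under this hypothesis. We prove the upper bound in Section 4 and the lower bound in Section 5.

**Examples.** For fixed $\gamma>0$ and $0<\beta<1$, the theorem gives the following values.

| Largest weight $W$ | Distortion $\alpha(n,W)$ |
|---|---|
| $1$, or any constant | $(1+o(1))\ln n/\ln\ln n$ |
| $(\ln n)^\gamma$ | $(1+o(1))\ln n/((1+\gamma)\ln\ln n)$ |
| $n^\gamma$ | $1+1/\gamma+o(1)$ |
| $\exp(n^\beta)$ | $1+(1-\beta+o(1))\,n^{-\beta}\ln n$ |

The lower bounds persist for strictly positive functions. Indeed, if $f+\varepsilon$ has distortion at most $\alpha$ for every $\varepsilon>0$, then a limit of approximations shows that $f$ does too.

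Subtracting a modular function can destroy a multiplicative guarantee, so we first rewrite $f$ in a form with no cancellation. For $\boldsymbol a,\boldsymbol b\ge\boldsymbol0$, define the *two-sided potential*
$$\Gamma_{\boldsymbol a,\boldsymbol b}(A)=\min(\boldsymbol a(A),\boldsymbol b(\bar A))=\Psi_{\boldsymbol a+\boldsymbol b,\,\boldsymbol b(E)}(A)-\boldsymbol b(A).$$
It is decomposable, with weight vector $\boldsymbol a+\boldsymbol b$. It measures how much of the supply inside $A$ can be matched to demand outside $A$.

**Lemma 1** *Every $f$ of the form (1) can be written as*
$$f(A)=\min f+\boldsymbol p(A)+\boldsymbol q(\bar A)+\sum_jd_j\Gamma_{\boldsymbol a_j,\boldsymbol b_j}(A),$$
*where $\boldsymbol p,\boldsymbol q,\boldsymbol a_j,\boldsymbol b_j\ge\boldsymbol0$, $d_j>0$, and each $\boldsymbol a_j+\boldsymbol b_j$ is one of the weight vectors in (1).*

The proof is in the appendix. For $f\ge0$, the first three terms are nonnegative and already belong to $\mathcal D_n(1)$. So for the upper bound, it suffices to approximate one two-sided potential.

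## 4 Multiscale Rounding of Threshold Potentials

Fix $\Gamma=\Gamma_{\boldsymbol a,\boldsymbol b}$. We first round $\boldsymbol a$ and $\boldsymbol b$ to small multiples of a unit $\tau$, and find a range of units that works for a given set. We then average over the unit. Lastly, we deal with cardinality potentials and choose the parameters. Random rounding at one scale underlies the bound $e/(e-1)$ of [6], and sampling at all scales is familiar from metric embeddings [5].

### 4.1 Rounding at a Single Scale

Our parameters are an integer $H\ge1$ and reals $K,R>1$. Define
$$\xi(u)=\begin{cases}0&\text{if }u<1/(KR),\\ u&\text{if }1/(KR)\le u<1/K,\\ 1&\text{if }1/K\le u<1,\\ \min(u,H)&\text{if }u\ge1.\end{cases}$$
The third case deliberately overstates entries that are somewhat smaller than the unit. It is responsible for the term $\ln\ln n$ in Theorem 1.

To *round* a number means to replace it at random by its floor or its ceiling, preserving the mean. A sum of independently rounded nonnegative numbers has variance at most its mean. For $\tau>0$, obtain $\boldsymbol X_\tau[k]$ and $\boldsymbol Y_\tau[k]$ by independently rounding $\xi(\boldsymbol a[k]/\tau)$ and $\xi(\boldsymbol b[k]/\tau)$, and set
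$$g_\tau(A)=\tau\,\mathbb E\min(\boldsymbol X_\tau(A),\boldsymbol Y_\tau(\bar A)).\tag{4}$$

Call $\tau$ *crowded* if the entries of $\boldsymbol a$ and $\boldsymbol b$ that are smaller than $\tau/(KR)$ add up to more than $\tau/K$. These are the entries that $\xi$ discards. Define
$$\delta(\mu)=\begin{cases}1/(K\mu)+\mu/2&\text{if }1/K\le\mu<1,\\ 2/\mu+2/\sqrt\mu&\text{if }\mu\ge1.\end{cases}$$

**Lemma 2** *Suppose $m=\Gamma(A)>0$. Let $M'$ be the largest of the numbers $\boldsymbol a[k]$ for $k\in A$ and $\boldsymbol b[k]$ for $k\in\bar A$, and let $M=\min(m,M')$. If $\tau\in[M/H,KM]$ is not crowded, then*
$$g_\tau(A)\ge m\,(1-\delta(m/\tau)).$$

See the appendix for the proof. The location of this interval depends on $A$, but the ratio of its endpoints is always $HK$.

### 4.2 Averaging over Scales

We average with respect to the measure $d\tau/\tau$. To give every set $A$ the same share of this measure, we remove the crowded scales periodically.

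---
**Algorithm 1:** Multiscale rounding

**Input**: Vectors $\boldsymbol a,\boldsymbol b\ge\boldsymbol0$; parameters $H,K,R$.

1. Let $\Omega$ be the set of $\tau>0$ such that $\tau(HK)^i$ is not crowded for any $i\in\mathbb Z$.
2. For $\tau\in\Omega$, define $g_\tau$ by Equation (4).

**Output**: $g=\int_\Omega g_\tau\,d\tau/\tau$.

---

There are finitely many possible pairs $(\boldsymbol X_\tau,\boldsymbol Y_\tau)$, and both vectors vanish for large $\tau$. So $g$ is a finite nonnegative combination of two-sided potentials. It lies in $\mathcal D_n(2H)$, and it lies in $\mathcal D_n(H)$ if $\boldsymbol a$ and $\boldsymbol b$ have disjoint supports.

By Markov's inequality, the crowded scales have measure at most
$$\sum_v\int_{KRv}^\infty\frac{Kv}\tau\,\frac{d\tau}\tau\le\frac{2n}R,$$
where $v$ runs over the positive entries of $\boldsymbol a$ and $\boldsymbol b$. By periodicity, all intervals $[t,HKt]$ meet $\Omega$ in the same measure $Z$, and $Z\ge\ln(HK)-2n/R$.

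Since $\int_{1/K}^\infty\delta(\mu)\,d\mu/\mu\le1+\frac12+2+4<8$, Lemma 2 gives
$$g\ge(Z-8)\,\Gamma.$$

For the other direction, fix a positive entry $v$ and consider $\tau\xi(v/\tau)$ as a function of $\tau$. It equals $H\tau$ below $v/H$. It equals $\max(v,\tau)$ on the full period $[v/H,Kv]$. It equals $v$ on $(Kv,KRv]$, and zero afterwards. Hence
$$\int_\Omega\tau\xi(v/\tau)\,\frac{d\tau}\tau\le v+\big(Zv+(K-1)v\big)+v\ln R=(Z+K+\ln R)\,v.$$
Bounding the minimum in (4) by either of its arguments, we get $g\le(Z+K+\ln R)\,\Gamma$. Dividing $g$ by $Z-8$ proves the following.

**Lemma 3** *Suppose $\ln(HK)-2n/R>8$. Then the distortion of $\Gamma_{\boldsymbol a,\boldsymbol b}$ in $\mathcal D_n(2H)$ is at most*
$$1+\frac{\ln R+K+8}{\ln(HK)-2n/R-8}.\tag{5}$$
*If $\boldsymbol a$ and $\boldsymbol b$ have disjoint supports, the same bound holds in $\mathcal D_n(H)$.*

### 4.3 Cardinality Potentials and the Choice of Parameters

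When $H=1$, an element in both supports may receive weight two. The next lemma, proved in the appendix, avoids this at an additive cost.

**Lemma 4** *If every two-sided potential with disjoint supports has distortion at most $\alpha$ in $\mathcal D_n(1)$, then every two-sided potential has distortion at most $\alpha+8$ in $\mathcal D_n(1)$.*

Now take
$$H=\max(1,\lfloor W/2\rfloor),\qquad K=P/\ln P,\qquad R=2Pe^P.$$
The numerator in (5) is $(1+o(1))P$. Since $H\ge W/3$ and $2n/R=(\ln2W)/P$, the denominator is at least
$$\ln W+\ln P-\ln\ln P-(\ln2W)/P-10.$$
From $\ln n=P+\ln\ln2W$ we get $\ln\ln n\le\ln P+(\ln2W)/P$. Both $\ln\ln P$ and $(\ln 2W)/P$ are $o(Q)$, so the denominator is at least $(1-o(1))Q$.

This proves the upper bound of Theorem 1 for $W\ge2$. For $W=1$ we also apply Lemma 4, whose cost is negligible because $P/Q\to\infty$.

Polynomially many terms suffice. By [3], every sum of nonnegative submodular functions is approximated within $1\pm\varepsilon$ by a reweighted sum of $O(n^2\log n/\varepsilon^2)$ of its terms. Taking $\varepsilon=1/n=o(P/Q)$ leaves our bound unchanged.

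## 5 A Matching Lower Bound

In Algorithm 1, an element contributes at more scales than any one set can use. We now show that this waste is unavoidable. The hard function compares two sums whose terms range over many scales, and we test it on sets in which one heavy element balances many light ones.

### 5.1 The Hard Function

Fix integers $L>D\ge1$. The ground set consists of two *sides*, $U$ and $V$. Each side has one *class* of $2^D$ elements at each *level* $s=1,\dots,L$. An element at level $s$ has $\boldsymbol a[k]=2^s$ if it lies in $U$, and $\boldsymbol b[k]=2^s$ if it lies in $V$. All other entries are zero. Let $f=\Gamma_{\boldsymbol a,\boldsymbol b}$.

Suppose $g$ is decomposable, has all its weights in $\{0\}\cup[1,W]$, and satisfies (3). The zeros of $f$ constrain the terms of $g$ as follows (see the appendix).

**Lemma 5** *There are finitely many vectors $\boldsymbol v_j\ge\boldsymbol0$ and numbers $\lambda_j>0$ such that:*

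1. *$g(A)\le\sum_j\min(\boldsymbol v_j(A\cap U),\boldsymbol v_j(V\setminus A))$ for all $A$;*
2. *$\sum_j\boldsymbol v_j[k]\le\alpha2^s$ for every element $k$ at level $s$;*
3. *the nonzero entries of $\boldsymbol v_j$ lie in $[\lambda_j,W\lambda_j]$.*

For a class $C$ at level $s$, let $\theta_j(C)$ be the average of $2^{-s}\boldsymbol v_j[k]$ over $k\in C$. Then
$$\sum_j\theta_j(C)\le\alpha,\qquad\theta_j(C)\le W\lambda_j2^{-s}.\tag{6}$$

### 5.2 Balanced Tests

A *link* is an ordered pair $(C,C')$ of classes on opposite sides, at levels $t$ and $t-\ell$, where $D<t\le L$ and $0\le\ell\le D$. We call $t$ its *level*, $\ell$ its *length*, and $C'$ its *lower end*. There are $2(L-D)$ links of each length.

Given a link, choose uniformly and independently one element of $C$ and a subset of $2^\ell$ elements of $C'$. Let $A$ be the set for which $(A\cap U)\cup(V\setminus A)$ consists exactly of the chosen elements. Then $f(A)=2^t$.

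Let $X$ and $Y$ be the totals of $\boldsymbol v_j/\lambda_j$ over the two choices. They are independent, with means $2^t\theta_j(C)/\lambda_j$ and $2^t\theta_j(C')/\lambda_j$. They take values in $\{0\}\cup[1,\infty)$, so $\min(X,Y)\le XY$. Taking expectations in $f(A)\le g(A)$ and using Lemma 5, we obtain
$$1\le\sum_j\min\Big(\theta_j(C),\ \theta_j(C'),\ \frac{2^t}{\lambda_j}\theta_j(C)\theta_j(C')\Big).\tag{7}$$

Fix $0<\eta<1/3$, and put
$$m_j=\min(\theta_j(C),\theta_j(C')),\qquad z_j=\frac{\eta^2\lambda_j}{\alpha2^t}.$$
If $z_j\le\eta m_j$, the $j$th term of (7) is at most $(m_j-z_j)/(1-\eta)$. Otherwise $m_j<z_j/\eta$, and the third argument of the minimum is at most $\frac\eta\alpha(\theta_j(C)+\theta_j(C'))$. By (6), terms of the second kind add up to at most $2\eta$. Therefore every link satisfies
$$\sum_j(m_j-z_j)_+\ge(1-\eta)(1-2\eta)\ge1-3\eta,\tag{8}$$
where $x_+=\max(x,0)$.

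### 5.3 Counting the Tests Served by One Term

Let $G$ be any integer with $G\ge\log_2(W\alpha/\eta^2)$. The quantity $(m_j-z_j)_+$ is the length of the set of $u$ with $z_j\le u<m_j$.

Fix $j$ and $u>0$, and let $\Theta=\{C:\theta_j(C)>u\}$. A link with $z_j\le u<m_j$ has both ends in $\Theta$. By (6), its level $t$ satisfies
$$\frac{\eta^2\lambda_j}{\alpha u}\le2^t<\frac{W\lambda_j}u.$$
So the levels of all such links lie among $G$ consecutive integers.

To get the sharp constant, we must weight the links suitably. Write $D=qG+r$ with $q\ge0$ and $1\le r\le G$. Give a link of length $\ell$ the *multiplicity*
$$\pi_\ell=\begin{cases}1&\text{if }0\le\ell<r,\\ G&\text{if }\ell\in\{r,r+G,\dots,r+qG\},\\ 0&\text{otherwise.}\end{cases}$$
Note that $\sum_\ell\pi_\ell=D+G$.

**Lemma 6** *Let $\Theta$ be a set of classes and $I$ a set of $G$ consecutive integers. The links with both ends in $\Theta$ and level in $I$ have total multiplicity at most $G|\Theta|$.*

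The proof is in the appendix. Integrating over $u$ gives, for each $j$,
$$\sum_{\text{links}}\pi_\ell\,(m_j-z_j)_+\le G\sum_C\theta_j(C).$$
We sum over $j$, using (8) on the left and (6) on the right. This gives $(1-3\eta)\cdot2(L-D)(D+G)\le2LG\alpha$, that is,
$$\alpha\ge(1-3\eta)\Big(1-\frac DL\Big)\Big(1+\frac DG\Big).\tag{9}$$

It remains to choose the parameters. Fix $0<\varepsilon<1$ and take
$$\eta=\frac1Q,\qquad G=\Big\lceil\frac{Q+2\ln Q}{\ln2}\Big\rceil,\qquad D=\Big\lfloor\frac{(1-\varepsilon)P}{\ln2}\Big\rfloor,\qquad L=D(D+G).$$
We have $n=e^P\ln2W$ and $Q\le P+2\ln2W$. So the number of elements used is $2L2^D=O(P^2e^{-\varepsilon P})\,n$, which is at most $n$ for large $n$. We pad the ground set with elements on which $f$ does not depend. An approximation of the padded function restricts to an approximation of $f$.

If $\alpha>1+P/Q$, there is nothing to prove. Otherwise $\alpha\le\ln n$ for large $n$, so our choice of $G$ is admissible, and (9) gives
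$$\alpha\ge\big(1-O(1/Q)\big)\Big(1+\frac DG\Big)=1+(1-\varepsilon-o(1))\frac PQ.$$
The last step uses $P,Q\to\infty$. Since $\varepsilon$ was arbitrary, Theorem 1 follows.

## 6 Extension to Monotone Functions and Exact Representation

**Monotone Functions.** A threshold potential has a natural scale, namely its threshold. For monotone functions it is enough to round at that scale, and the dependence on $n$ disappears.

**Theorem 2** *Every nonnegative nondecreasing $f\in\mathcal D_n$ has distortion at most $1+3/\sqrt W$ in $\mathcal D_n(W)$. If $n>400W$, some threshold potential has distortion at least $1+1/(67\sqrt W)$.*

The upper bound is a routine extension of [6], close to the correlation gap estimates of [17]. The lower bound shows that no other method improves its order, even with a nonmonotone approximation. So for monotone functions, the error decreases exponentially with the number of bits per weight.

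**Exact Representation.** Let $W^*(n)$ be the least $W$ with $\mathcal D_n(W)=\mathcal D_n$. Equivalently, it is the least $W$ with $\alpha(n,W)=1$.

**Theorem 3** *We have $n^{(1/2-o(1))n}\le W^*(n)\le n^{n/2}$.*

We deduce this from the corresponding bounds for threshold gates [11, 8, 1]. The connection is that the summands of a suitably normalized threshold potential must separate the subsets of $E$ as it does. Rigidity of this kind goes back to the work of Rosenmüller and Weidner on extreme convex games [12]. It also gives a proof by hand for the example of [14]. That proof and the proofs of both theorems are in the appendix.

## 7 Conclusion

We have measured what the weights in a decomposable function contribute. Bounding them by $W$ costs a relative error of order $W^{-1/2}$ for monotone functions. Once a modular function may be subtracted, the cost is far larger, and for cardinality potentials it grows as $\ln n/\ln\ln n$. Theorem 1 gives this cost, with its leading constant, for all subexponential $W$, and Theorem 3 locates the point at which it vanishes. We have not determined its rate of decay between $W=2^{\Theta(n)}$ and that point.

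## References

[1] N. Alon and V. H. Vu. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory Ser. A*, 1997.

[2] K. Axiotis, A. Karczmarz, A. Mukherjee, P. Sankowski, and A. Vladu. Decomposable submodular function minimization via maximum flow. arXiv:2103.03868, 2021.

[3] Z. Bao, D. Cai, X. Chen, Y. He, and C. Zhang. Nearly optimal submodular sparsification, with and without cardinality constraints. arXiv:2606.20777, 2026.

[4] J. Bilmes and W. Bai. Deep submodular functions. arXiv:1701.08939, 2017.

[5] J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.*, 1985.

[6] N. R. Devanur, S. Dughmi, R. Schwartz, A. Sharma, and M. Singh. On the approximation of submodular functions. arXiv:1304.4948, 2013.

[7] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

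[8] J. Håstad. On the size of weights for threshold gates. *SIAM J. Discrete Math.*, 1994.

[9] P. Kohli, L. Ladický, and P. H. S. Torr. Robust higher order potentials for enforcing label consistency. *Int. J. Comput. Vision*, 2009.

[10] V. Kolmogorov. Minimizing a sum of submodular functions. arXiv:1006.1990, 2010.

[11] S. Muroga, I. Toda, and S. Takasu. Theory of majority decision elements. *J. Franklin Inst.*, 1961.

[12] J. Rosenmüller and H. G. Weidner. A class of extreme convex set functions with finite carrier. *Advances in Math.*, 1973.

[13] R. A. Servedio. Every linear threshold function has a low-weight approximator. *Computational Complexity*, 2007.

[14] P. Stobbe and A. Krause. Efficient minimization of decomposable submodular functions. arXiv:1010.5511, 2010.

[15] N. Veldt, A. R. Benson, and J. Kleinberg. Hypergraph cuts with general splitting functions. arXiv:2001.02817, 2020.

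[16] N. Veldt, A. R. Benson, and J. Kleinberg. Approximate decomposable submodular function minimization for cardinality-based components. arXiv:2110.14859, 2021.

[17] Q. Yan. Mechanism design via correlation gap. In *SODA*, 2011.

[18] Y. Zhu and S. Segarra. Hypergraph cuts with edge-dependent vertex weights. arXiv:2201.06084, 2022.

## A Proof of Lemma 1

Write $f(A)=f(\emptyset)+\boldsymbol c(A)+\sum_jd_j\Psi_j(A)$, where $\Psi_j=\Psi_{\boldsymbol w_j,y_j}$ and $0<y_j<\boldsymbol w_j(E)$. By (2), there are $\boldsymbol b_j\in B_{\Psi_j}$ such that the negative entries of $\boldsymbol z=\boldsymbol c+\sum_jd_j\boldsymbol b_j$ add up to $\min f-f(\emptyset)$.

We have $\boldsymbol b_j(E)=y_j$ and
$$0\le\Psi_j(E)-\Psi_j(E\setminus\{k\})\le\boldsymbol b_j[k]\le\Psi_j(\{k\})\le\boldsymbol w_j[k].$$
So $\boldsymbol a_j=\boldsymbol w_j-\boldsymbol b_j$ is nonnegative, and $\Psi_j(A)=\boldsymbol b_j(A)+\Gamma_{\boldsymbol a_j,\boldsymbol b_j}(A)$. Hence
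$$f(A)=f(\emptyset)+\boldsymbol z(A)+\sum_jd_j\Gamma_{\boldsymbol a_j,\boldsymbol b_j}(A).$$
Split $\boldsymbol z=\boldsymbol p-\boldsymbol q$ into its positive and negative parts. Then $f(\emptyset)+\boldsymbol z(A)=\min f+\boldsymbol p(A)+\boldsymbol q(\bar A)$. ∎

## B Proof of Lemma 2

Let $X=\boldsymbol X_\tau(A)$, $Y=\boldsymbol Y_\tau(\bar A)$ and $\mu=m/\tau$. Since $\tau\le KM\le Km$, we have $\mu\ge1/K$. We first claim that
$$\mathbb EX\ge\mu-1/K\quad\text{and}\quad\mathbb EY\ge\mu-1/K.$$
Suppose some $k\in A$ has $\boldsymbol a[k]>H\tau$. Then $M'>H\tau\ge M$, so $M=m$, and $\mathbb EX\ge H\ge\mu$. Otherwise, $\xi(\boldsymbol a[k]/\tau)\ge\boldsymbol a[k]/\tau$ for every $k\in A$ whose entry is not discarded. The discarded entries add up to at most $\tau/K$, since $\tau$ is not crowded. This proves the claim for $X$, and the argument for $Y$ is the same.

*The case $\mu\ge1$.* Let $\nu=\mathbb EX$, and recall that $\operatorname{Var}X\le\nu$. If $\nu\le\mu$, then
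$$\mathbb E(\mu-X)_+\le1+\mathbb E|\nu-X|\le1+\sqrt\mu.$$
If $\nu>\mu$, then $(\mu-X)_+\le\frac\mu\nu(\nu-X)_+$, so $\mathbb E(\mu-X)_+\le\mu/\sqrt\nu\le\sqrt\mu$. The same bounds hold for $Y$. Since $\min(X,Y)\ge\mu-(\mu-X)_+-(\mu-Y)_+$, we get
$$\mathbb E\min(X,Y)\ge\mu-2-2\sqrt\mu.$$

*The case $\mu<1$.* We have $M'\ge M\ge\tau/K$, so $\xi(M'/\tau)\ge1$. Thus one of $X$ and $Y$ is always at least one, say $X$. Independence of the roundings gives $\Pr(Y=0)\le e^{-\mathbb EY}$. Hence
$$\mathbb E\min(X,Y)\ge1-e^{-(\mu-1/K)}\ge\mu-1/K-\mu^2/2.$$

In both cases, multiplying by $\tau=m/\mu$ proves the lemma. ∎

## C Proof of Lemma 4

Let $\boldsymbol c=\min(\boldsymbol a,\boldsymbol b)$ componentwise. We may assume $\gamma=\boldsymbol c(E)>0$. The minimum of two nonnegative numbers is subadditive in each argument, so
$$\Gamma_{\boldsymbol a,\boldsymbol b}\le\Gamma_{\boldsymbol a-\boldsymbol c,\,\boldsymbol b-\boldsymbol c}+\Gamma_{\boldsymbol c,\boldsymbol b}+\Gamma_{\boldsymbol a,\boldsymbol c}.$$
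Each term on the right is at most $\Gamma_{\boldsymbol a,\boldsymbol b}$, and the first has disjoint supports. It therefore suffices to show that the other two have distortion at most $4$. We treat $\Gamma_{\boldsymbol c,\boldsymbol b}$. The other follows by exchanging $A$ and $\bar A$.

Put $u=\boldsymbol c(A)$ and $v=\min(\gamma,\boldsymbol b(\bar A))$, so that $\Gamma_{\boldsymbol c,\boldsymbol b}(A)=\min(u,v)$. Since $\boldsymbol b\ge\boldsymbol c$, we have $u+v\ge\gamma$. Thus $\gamma/2\le\max(u,v)\le\gamma$, and
$$\tfrac12\min(u,v)\le uv/\gamma\le\min(u,v).$$

Choose an element $i$ with probability $\boldsymbol c[i]/\gamma$. Independently, form a set $T$ by including each $k$ independently with probability $\min(1,\boldsymbol b[k]/\gamma)$. The probability that $T$ meets $\bar A$ lies between $(1-1/e)v/\gamma$ and $v/\gamma$. Since $(1-1/e)/2>1/4$, the function
$$h(A)=4\gamma\Pr(i\in A\text{ and }T\cap\bar A\ne\emptyset)$$
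satisfies $\Gamma_{\boldsymbol c,\boldsymbol b}\le h\le4\Gamma_{\boldsymbol c,\boldsymbol b}$. The indicator of the event is the two-sided potential with vectors $\boldsymbol e_{\{i\}}$ and $\boldsymbol e_{T\setminus\{i\}}$. Hence $h\in\mathcal D_n(1)$. ∎

## D Proof of Lemma 5

We have $g\ge0$ and $g(\emptyset)=g(E)=0$. So Lemma 1 gives $g=\sum_jh_j$, where $h_j=d_j\Gamma_{\boldsymbol a_j,\boldsymbol b_j}$ and $\boldsymbol a_j+\boldsymbol b_j$ has entries in $\{0\}\cup[1,W]$. Define
$$\boldsymbol v_j[k]=\begin{cases}h_j(\{k\})=d_j\min\big(\boldsymbol a_j[k],\boldsymbol b_j(E\setminus\{k\})\big)&\text{if }k\in U,\\ h_j(E\setminus\{k\})=d_j\min\big(\boldsymbol b_j[k],\boldsymbol a_j(E\setminus\{k\})\big)&\text{if }k\in V.\end{cases}$$
Part 2 follows by applying $g\le\alpha f$ to these sets.

Each $h_j$ vanishes wherever $f$ does. In particular, $h_j(\{k\})=0$ for $k\in V$, and $h_j(E\setminus\{k\})=0$ for $k\in U$. By submodularity,
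$$h_j(A)\le\sum_{k\in A}h_j(\{k\})\quad\text{and}\quad h_j(A)\le\sum_{k\notin A}h_j(E\setminus\{k\}).$$
This proves part 1.

If $\boldsymbol a_j$ and $\boldsymbol b_j$ have disjoint supports, their entries lie in $\{0\}\cup[1,W]$, and part 3 holds with $\lambda_j=d_j$.

Otherwise both are positive at some element $l$. By symmetry, suppose $l\in V$. Then $h_j(\{l\})=0$ forces $\boldsymbol b_j$ to be supported on $l$. Thus $\boldsymbol a_j[k]\in\{0\}\cup[1,W]$ for all $k\ne l$. Writing $\beta=\boldsymbol b_j[l]\le W$, we see that the nonzero entries of $\boldsymbol v_j/d_j$ lie in $[\min(1,\beta),\beta]$. So part 3 holds with $\lambda_j=d_j\min(1,\beta)$. ∎

## E Proof of Lemma 6

Let $I=\{t_0,\dots,t_0+G-1\}$, and let $\Theta'$ consist of the classes of $\Theta$ at levels $t_0-r$ or higher. We count the links in three groups.

*Lengths $r+iG$ with $i\ge1$.* Such a link has its lower end at a level in $I-r-iG$. These intervals are pairwise disjoint and lie below $t_0-r$. A link is determined by its length and its lower end, so this group has at most $|\Theta\setminus\Theta'|$ links.

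*Length $r$.* Join every class to the class on the opposite side that is $r$ levels lower, if there is one. This partitions the classes into paths, and any $r$ consecutive levels contain at most one class of each path. Let $\rho$ be the number of paths that meet $\Theta'$. The links in this group are edges of these paths with both ends in $\Theta'$. So there are at most $|\Theta'|-\rho$ of them.

*Lengths less than $r$.* The links of a fixed level $t\in I$ have distinct lower ends, which lie in $\Theta'$ at levels $t-r+1,\dots,t$. These ends belong to distinct paths, so there are at most $\rho$ of them. This group therefore has at most $G\rho$ links.

Links in the first two groups have multiplicity $G$, and those in the third have multiplicity one. The total is at most
$$G|\Theta\setminus\Theta'|+G(|\Theta'|-\rho)+G\rho=G|\Theta|.\qquad∎$$

## F Reduced Threshold Potentials

Call a pair $(\boldsymbol w,y)$ *reduced* if $\boldsymbol w[k]\le\min(y,\boldsymbol w(E)-y)$ for all $k$. In that case,
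$$\Psi_{\boldsymbol w,y}(\{k\})=\boldsymbol w[k],\qquad\Psi_{\boldsymbol w,y}(E\setminus\{k\})=\Psi_{\boldsymbol w,y}(E)=y.\tag{10}$$

Any pair with $0<y<\boldsymbol w(E)$ can be reduced in two steps. First, cap all weights at $y$, which does not change the potential. Next, let $y'=\boldsymbol w(E)-y$ for the resulting weights, and note that
$$\Psi_{\boldsymbol w,y}(A)=\boldsymbol w(A)-y'+\min(y',\boldsymbol w(\bar A)).$$
Cap all weights at $y'$ to get $\boldsymbol w'$, and use the threshold $\boldsymbol w'(E)-y'$. By this identity, the potential changes only by a modular function.

If the second step changes no weight, the pair is reduced. If it changes the weight of $l$, the new threshold is $\boldsymbol w'(E\setminus\{l\})$. This is at least every weight other than that of $l$. It is also at least $\boldsymbol w'[l]=y'$: either another weight was capped at $y'$, or it equals $\boldsymbol w(E)-\boldsymbol w[l]\ge y'$. So the pair is again reduced.

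Both steps preserve integrality and increase no weight. Hence every $f\in\mathcal D_n$ has the form
$$f(A)=f(\emptyset)+\boldsymbol c(A)+\sum_jd_j\Psi_{\boldsymbol w_j,y_j}(A),\qquad\boldsymbol c[k]=f(E)-f(E\setminus\{k\}),\tag{11}$$
with reduced pairs and $d_j,y_j>0$. If $f\in\mathcal D_n(W)$, the pairs can be taken integral, with weights at most $W$.

**Lemma 7** *Suppose $(\boldsymbol w,y)$ is reduced and $\Psi_{\boldsymbol w,y}\in\mathcal D_n(W)$. Then $(\boldsymbol w,y)$ is a positive combination of integral pairs $(\boldsymbol w_j,y_j)$, with weights in $\{0,\dots,W\}$, such that for all $A$ and $j$,*
$$\boldsymbol w(A)\le y\Rightarrow\boldsymbol w_j(A)\le y_j,\qquad\boldsymbol w(A)\ge y\Rightarrow\boldsymbol w_j(A)\ge y_j.\tag{12}$$

*Proof.* Apply (11) to $\Psi_{\boldsymbol w,y}$. By (10), we have $\boldsymbol c=\boldsymbol0$ and $(\boldsymbol w,y)=\sum_jd_j(\boldsymbol w_j,y_j)$. If $\boldsymbol w(A)\le y$, then
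$$\sum_jd_j\boldsymbol w_j(A)=\sum_jd_j\min(y_j,\boldsymbol w_j(A)),$$
which forces $\boldsymbol w_j(A)\le y_j$ for every $j$. The other implication follows in the same way. ∎

The example of [14] is $\boldsymbol w=(1,2,3,4)$ with $y=4$, which is reduced. Suppose it lies in $\mathcal D_4(1)$, and take a pair from Lemma 7 with $\boldsymbol w_j[1]=1$. By (12), the sets $\{1\}$ and $\{4\}$ force $y_j=1$. The sets $\{1,2\}$ and $\{1,3\}$ then force $\boldsymbol w_j[2]=\boldsymbol w_j[3]=0$. This violates (12) at $\{2,3\}$.

## G Proof of Theorem 2

**Upper bound.** If $f$ is nonnegative and nondecreasing, then $f(\emptyset)\ge0$ and $\boldsymbol c\ge\boldsymbol0$ in (11). So it suffices to approximate a reduced $\Psi_{\boldsymbol w,y}$. Round each $W\boldsymbol w[k]/y\le W$ independently to get $\boldsymbol X$, and let
$$g(A)=\frac yW\,\mathbb E\min(W,\boldsymbol X(A)).$$
Then $g\in\mathcal D_n(W)$, and $g\le\Psi_{\boldsymbol w,y}$ by concavity.

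Write $X=\boldsymbol X(A)$ and $\mu=\mathbb EX$. Then $\mathbb E(X-\mu)_+=\mathbb E(\mu-X)_+\le\sqrt\mu/2$. We bound the loss $\min(W,\mu)-\mathbb E\min(W,X)$ in three cases.

- If $\mu\le W/2$, it equals $\mathbb E(X-W)_+\le\operatorname{Var}X/(4(W-\mu))\le\mu/(2W)$.
- If $W/2<\mu\le W$, it is at most $\mathbb E(X-\mu)_+\le\sqrt\mu/2$.
- If $\mu>W$, it equals $\mathbb E(W-X)_+\le\frac W\mu\mathbb E(\mu-X)_+\le\sqrt W/2$.

In each case the loss is at most $\min(W,\mu)/\sqrt{2W}$. So the distortion is at most $(1-1/\sqrt{2W})^{-1}\le1+3/\sqrt W$.

**Lower bound.** Let $N=100W$. By padding, it suffices to take the ground set $\{l\}\cup U$ with $|U|=4N$. Let $f$ be the threshold potential with threshold $N$, weight $N$ on $l$, and weight one on each element of $U$. Suppose that $f\le g\le(1+\varepsilon)f$, where $g$ has integer weights at most $W$.

We first control the modular part of $g$. Let $F(s)$ be the average of $g(\{l\}\cup S)$ over the $s$-element subsets $S$ of $U$. It is concave by submodularity, and takes values in $[N,(1+\varepsilon)N]$. Therefore
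$$F(2N)-F(2N-1)\ge\frac{F(4N)-F(2N)}{2N}\ge-\frac\varepsilon2.$$
So there is a set $U'\subseteq U$ of size $2N$ such that $E'=\{l\}\cup U'$ satisfies
$$\sum_{k\in U'}\big(g(E')-g(E'\setminus\{k\})\big)\ge-\varepsilon N.$$

Restrict $g$ to $E'$, and write it as $\boldsymbol c(A)+h(A)$ according to (11), with $h=\sum_jd_j\Psi_{\boldsymbol w_j,y_j}$. Then $|\boldsymbol c[l]|\le\varepsilon N$. By our choice of $U'$ and by submodularity,
$$-\varepsilon N\le\boldsymbol c(U')\le g(E')-g(\{l\})\le\varepsilon N.$$
Evaluating $h$ on $E'$ and on singletons, and using (10), we find
$$(1-2\varepsilon)N\le\sum_jd_jy_j\le(1+3\varepsilon)N,$$
$$\sum_jd_j(y_j-\boldsymbol w_j[l])\le2\varepsilon N,\qquad\sum_jd_j\boldsymbol w_j(U')\le(2+3\varepsilon)N.$$
Each difference $y_j-\boldsymbol w_j[l]$ is nonnegative, and is at least $y_j/2$ when $y_j>2W$. Hence
$$\sum_{j:\,y_j\le2W}d_jy_j\ge(1-6\varepsilon)N.\tag{13}$$

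Now let $A$ be a uniformly random subset of $U'$. We have $\mathbb Ef(A)\ge N-\sqrt N/2$, and so $2\,\mathbb Eh(A)\ge2N-\sqrt N-\varepsilon N$. The identity $|x-y|=x+y-2\min(x,y)$ then gives
$$\sum_jd_j\,\mathbb E|\boldsymbol w_j(A)-y_j|\le5.5\,\varepsilon N+\sqrt N.\tag{14}$$

Consider a term with $y_j\le2W$. If $\boldsymbol w_j(U')\le y_j$, then $\mathbb E|\boldsymbol w_j(A)-y_j|\ge y_j/2$. Otherwise, we use that the mean of $\boldsymbol w_j(A)$ is a median, by symmetry. Khintchine's inequality $\mathbb E|\sum_k\pm x_k|\ge\|\boldsymbol x\|_2/\sqrt3$ and the integrality of the weights give
$$\mathbb E|\boldsymbol w_j(A)-y_j|\ge\frac1{2\sqrt3}\Big(\sum_{k\in U'}\boldsymbol w_j[k]^2\Big)^{1/2}\ge\frac{\sqrt{y_j}}{2\sqrt3}.$$
In both cases the expectation is at least $y_j/(5\sqrt W)$. Combining this with (13) and (14), we get
$$\frac{1-6\varepsilon}{5\sqrt W}\le5.5\,\varepsilon+\frac1{10\sqrt W},$$
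and so $\varepsilon\ge1/(67\sqrt W)$. ∎

## H Proof of Theorem 3

**Upper bound.** Given $(\boldsymbol w,y)$, consider all nonnegative pairs $(\boldsymbol w',y')$ that satisfy the implications (12) in place of $(\boldsymbol w_j,y_j)$. They form a pointed polyhedral cone in $\mathbb R^{n+1}$ that contains $(\boldsymbol w,y)$. On this cone, the map $(\boldsymbol w',y')\mapsto\Psi_{\boldsymbol w',y'}$ is linear.

Each extreme ray spans the kernel of an $n\times(n+1)$ matrix of rank $n$ with entries in $\{0,\pm1\}$. By Cramer's rule and Hadamard's inequality, it has an integral generator with entries at most $n^{n/2}$. So $\Psi_{\boldsymbol w,y}$ is a nonnegative combination of threshold potentials with such weights.

**Lower bound.** Alon and Vu [1], extending Håstad [8], show that for every $m$ there is a Boolean threshold function of $m$ inputs such that every realization with integer weights has a weight of magnitude at least $m^{(1/2-o(1))m}$. Take $m=n-2$. After negating some inputs, we can realize this function with nonnegative weights of total $S$, and a threshold $y_0\in(0,S)$ that is not a subset sum.

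Add two elements of weight $S$, and let $y=y_0+S$. The resulting pair $(\boldsymbol w,y)$ is reduced, and no set has weight exactly $y$.

Suppose $\Psi_{\boldsymbol w,y}\in\mathcal D_n(W)$. By Lemma 7 and Carathéodory's theorem, $(\boldsymbol w,y)$ is a positive combination of at most $n+1$ integral pairs that satisfy (12) and have weights at most $W$. For every $A$, each of the differences $\boldsymbol w_j(A)-y_j$ is zero or has the sign of $\boldsymbol w(A)-y$, and at least one is nonzero. So the unweighted sum of these pairs produces the same signs as $(\boldsymbol w,y)$.

Restricting to sets that contain the first added element but not the second, we obtain a realization of the original function with integer weights at most $(n+1)W$. Hence $W\ge n^{(1/2-o(1))n}$. ∎
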